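\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{A Convex Fundamental Lemma for a Single Randomly Excited Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting the Hankel coefficient vector to the unit simplex keeps
bounded measurement noise from being amplified, but it replaces the span
of the data windows by their convex hull. We determine which trajectories
this hull contains when a controllable, prestabilized linear system is
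driven from rest by independent excitation from a smooth log-concave
class, which includes the uniform and Gaussian laws. Every trajectory is
assigned an explicit convex information cost. For data length $T$ and
horizon $L$, with probability tending to one as $T\to\infty$, the hull of
the noise-free windows contains all trajectories of cost at most
$\ln(T/L)-O(\ln\ln T)$, up to a scale factor tending to one. It misses
any fixed trajectory of cost above $\ln(T/L)+O(\ln\ln T)$. Bounded
measurement noise changes the predictions only within a set that does not
depend on the horizon. The proof rests on a uniform half-space counting
inequality for the overlapping columns of a random Hankel matrix. Up to
logarithms and a vanishing margin, its error is that of independent
columns. For Gaussian excitation we also obtain the $\ell_1$-quotient
property, with the sharp leading constant for the scaled simplex when
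$T/L$ exceeds every power of $\ln T$.
\end{abstract}

\section{Introduction}
Data-driven predictive control replaces a parametric model by the Hankel
matrix of one recorded trajectory~\cite{DeePC,Berberich}. It is based on
the fundamental lemma of Willems et al.~\cite{Willems}, by which the
windows of a persistently excited trajectory span all trajectories of a
controllable linear time-invariant (LTI) system. Neighboring windows share
almost all of their samples. For spanning purposes they are nevertheless
as good as separate experiments, so a data length proportional to the
horizon is enough.

With noisy data, the size of the coefficient vector matters as much as its
existence. Wang and Angeli~\cite{WangAngeli} confine it to the unit
simplex. Every prediction then inherits the bound on a single noise
sample, which permits a tube-based design with closed-loop guarantees. In
exchange, only the convex hull of the windows is available for prediction.
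Their experiments show that persistency of excitation does not ensure that
this hull contains the optimal trajectories. They leave open both an
a priori condition on the richness of the data and the tradeoff obtained
by scaling the simplex.

Existing versions of the lemma do not answer these questions. Quantitative
versions bound singular values~\cite{Coulson,Quant,Shakouri}, and so do
not address nonnegative coefficients. The rank conditions
in~\cite{Padoan} represent conical and convex behaviors, but do not
quantify what a random experiment of given length covers. For worst-case
identification of finite impulse responses, where the whole input cube
matters, the required length is exponential~\cite{Dahleh}.

Much more is known for \emph{independent} vectors. Their convex hull is
described by half-space depth and by the Cram\'er
transform~\cite{DFM,Guedon,Hayakawa}, and uniform half-space counts are
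classical~\cite{Vapnik,HausslerWelzl}. These results apply to a Hankel
matrix through blocking~\cite{Yu}, that is, by keeping about $T/L$
disjoint windows. Since the windows have dimension of order $L$, this
gives nothing below $T\approx L^2$. The loss is known to be avoidable for
quadratic quantities, such as restricted isometry constants~\cite{KMR} and
least-squares errors~\cite{ZiemannTu}. To our knowledge, it has not been
removed for convex hulls or half-space counts.

In this paper, we remove it. For the randomized acquisition law
$u=K\hat x+v$ of~\cite{WangAngeli}, started at rest and with $v$ drawn
from a smooth log-concave class, the simplex predictor represents a
trajectory essentially when
\begin{equation}\label{eq:informal}
S(x_0)+\sum_{\ell=0}^{L}I(u_\ell-Kx_\ell)\le\ln\frac TL .
\end{equation}
Here $S$ and $I$ are the Cram\'er transforms of the stationary state and
of the excitation. Theorem~\ref{thm:main} proves sufficiency
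simultaneously for all trajectories, and necessity for each fixed one, up
to an additive $O(\ln\ln T)$ and a scale factor tending to one. Thus the
simplex acts on the model-based problem as one additional convex
constraint. Tasks of bounded cost need a data length that is linear in $L$
up to logarithms. By contrast, the tail-coverage test
of~\cite{WangAngeli} needs a length exponential in $L$.

The obstacle is that the effective number of samples depends on the
direction being tested. A narrowband filter sees only about $T/L$
independent values, and there are exponentially many directions, so a
single union bound fails. We sort the spectrum of a filter into levels,
for which poor concentration is offset by a small number of choices. For
Gaussian excitation the levels are independent. For other laws we
construct independent substitutes by a martingale embedding, an idea used
for central limit theorems by Eldan, Mikulincer, and Zhai~\cite{EMZ}. Our
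construction is triangular, so that each substitute depends only on the
levels up to its own.

The results concern representation and open-loop optimal values; we do not
propose a new closed-loop scheme for noisy data. The logarithmic exponents
are large and have not been optimized, so the bounds give scaling laws
rather than practical sample sizes.

Section~\ref{sec:pre} describes the setting. Section~\ref{sec:main}
derives the convex fundamental lemma and its consequences from the
counting inequality, which is proved in Section~\ref{sec:count}.
Section~\ref{sec:io} treats input--output data, Section~\ref{sec:ex} gives
an example, and Section~\ref{sec:con} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}
We fix the notation, the plant, and the experiment, and then separate the
effect of the noise from the geometry of the data.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the
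operator and Frobenius norms. We use $\oplus$ for the Minkowski sum,
$\operatorname{co}$ for the convex hull, and $s_{[i,j]}$ for the stacked
samples $s_i,\dots,s_j$. The Hankel matrix $H_N(s)$ has the windows
$s_{[j,j+N-1]}$ as its columns. The unit simplex in $\R^M$ is $\Delta^M$,
and $a_+=\max\{a,0\}$. Throughout,
\[
\lambda:=\ln T .
\]
The symbols $c,C,T_0$ denote positive constants that depend only on the
plant, the gain $K$, and the excitation law. They never depend on the
horizon or the window length. We always assume $T\ge T_0$.

We use Gaussian concentration in the following form~\cite{LT}. If $X$ is
an $a$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:gc}
\|X-\E X\|_{L^p}\le Ca\sqrt p,\qquad p\ge1 .
\end{equation}
Hence $|X-\E X|\le Ca\sqrt b$ with probability at least $1-e^{-b}$ for
$b\ge1$. If $X\ge0$, the mean may be replaced by $(\E X^2)^{1/2}$.

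\subsection{Problem Setup}
Consider
\[
x_{i+1}=Ax_i+Bu_i,\qquad \hat x_i=x_i+w_i,
\]
with $x_i\in\R^n$, $u_i\in\R^m$, and $(A,B)$ controllable. The noise takes
values in a compact convex set $\mathcal W\ni0$. It is otherwise
arbitrary, and may depend on the excitation. As in~\cite{WangAngeli}, a
gain $K$ is available for which $F:=A+BK$ is Schur.

A trajectory on the stages $0,\dots,L$ is determined by its initial state
and its input deviations $v_\ell=u_\ell-Kx_\ell$. We identify it with
\[
\zeta=(x_0,v_{[0,L]})\in\R^{n+m(L+1)} .
\]

\subsection{Available Data}
The experiment starts at $x^d_0=0$ and applies
\begin{equation}\label{eq:exp}
u^d_i=K\hat x^d_i+v^d_i,\qquad i=0,\dots,T-1 .
\end{equation}

\begin{assumption}\label{as:exc}
The entries of the vectors $v^d_i$ are independent copies of a centered
log-concave random variable $\xi=\chi(\gamma)$. Here $\gamma$ is standard
Gaussian, $\chi\in C^2(\R)$, $\chi'>0$, and $\chi',\chi''$ are bounded.
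\end{assumption}

Centered Gaussian, uniform, and symmetrically truncated Gaussian laws
satisfy this assumption. Discrete laws do not. The experiment uses no
knowledge of $(A,B)$ beyond the gain $K$.

\subsection{Data-driven Representation}
Let $\bar x_{i+1}=F\bar x_i+Bv_i^d$, $\bar x_0=0$, be the noise-free
response. Then $\hat x_i^d-\bar x_i\in\mathcal E$ for all $i$, where
\[
\mathcal E:=\mathcal W\oplus\bigoplus_{k\ge0}F^kBK\mathcal W
\]
is compact and convex. Define the noise-free windows and their hull by
\[
Z_j:=(\bar x_j,v^d_{[j,j+L]}),\qquad
\cH:=\operatorname{co}\{Z_0,\dots,Z_{T-L-1}\}.
\]
For $g\in\Delta^{T-L}$, the predictor of~\cite{WangAngeli} returns
$v_\ell=\sum_jg_jv^d_{j+\ell}$ and $z_\ell=\sum_jg_j\hat x^d_{j+\ell}$.
The trajectory $\zeta=\sum_jg_jZ_j$ has exactly these deviations, and by
convexity its states satisfy
\begin{equation}\label{eq:noise}
z_\ell-x_\ell\in\mathcal E,\qquad \ell=0,\dots,L,
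\end{equation}
for every noise sequence. It therefore remains to describe $\cH$.

\section{The Convex Fundamental Lemma}\label{sec:main}
Section~\ref{ssec:state} states the main result.
Sections~\ref{ssec:suff} and~\ref{ssec:nec} prove its two parts, and
Sections~\ref{ssec:ocp} and~\ref{ssec:tail} apply it to predictive
control.

\subsection{Information Cost}\label{ssec:state}
Let $\Lambda(\phi):=\ln\E e^{\phi^\top v_0^d}$ and
$\Lambda_x(\eta):=\sum_{k\ge0}\Lambda((F^kB)^\top\eta)$. Denote their
convex conjugates by $I$ and $S$. The \emph{information cost} of a
trajectory is
\[
\cI(\zeta):=S(x_0)+\sum_{\ell=0}^LI(v_\ell).
\]
It is convex and nonnegative, and $\cI(0)=0$. Extend the excitation to
negative times, and let
\[
Z_\infty:=\Big(\sum_{k\ge0}F^kBv^d_{-k-1},\ v^d_{[0,L]}\Big)
\]
be the stationary window. By independence, $\cI$ is the conjugate of
$\Lambda_\infty(f):=\ln\E e^{f^\top Z_\infty}$. For Gaussian excitation of
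variance $\sigma^2$,
\begin{equation}\label{eq:gausscost}
\cI(\zeta)=\tfrac12x_0^\top X^{-1}x_0
+\tfrac1{2\sigma^2}|v_{[0,L]}|^2,
\end{equation}
where $X=FXF^\top+\sigma^2BB^\top$. Set
\begin{gather*}
E_-:=\ln\frac TL-40\ln\lambda,\qquad E_+:=\ln\frac TL+7\ln\lambda,\\
\vartheta:=1-\lambda^{-1/2},\qquad
\cK:=\{\vartheta\zeta\mid\cI(\zeta)\le E_-\}.
\end{gather*}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:exc} hold, $T\ge T_0$, and $1\le L<T$.
\begin{enumerate}
\item[(i)] With probability at least $1-2/T$, $\cK\subseteq\cH$.
\item[(ii)] Let $\cC$ be a deterministic compact convex set on which
$\cI\ge E_+$. Suppose that $\cC$ is a single point, or that
$|v_{[0,L]}|^2\le\lambda^5$ on $\cC$. Then $\cH\cap\cC=\varnothing$ with
probability at least $1-1/\lambda$.
\end{enumerate}
\end{theorem}

Part~(ii) cannot hold for all trajectories at once, because $\cH$ contains
the recorded windows, whose cost grows linearly in $L$.

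\subsection{Sufficiency}\label{ssec:suff}
Write $V_j:=v^d_{[j,j+N-1]}$ for $0\le j\le T-N$. For
$\varphi\in\R^{mN}$, put
\begin{align*}
n_\varphi(\tau)&:=\#\{j\mid\varphi^\top V_j\ge\tau\},\\
p_\varphi(\tau)&:=\Prob\{\varphi^\top V_0\ge\tau\}.
\end{align*}
The next theorem is the main technical result. It is proved in
Section~\ref{sec:count}.

\begin{theorem}\label{thm:count}
Let Assumption~\ref{as:exc} hold, $T\ge T_0$, $1\le N\le T$, and
$R:=(N\lambda^{35})^{1/2}$. With probability at least $1-1/T$, for all
unit vectors $\varphi$ and all $\tau\in\R$,
\begin{equation}\label{eq:count}
\begin{aligned}
\sqrt{n_\varphi(\tau)}&\ge\sqrt{Tp_\varphi(\tau+1/\lambda)}-R,\\
\sqrt{n_\varphi(\tau)}&\le\sqrt{Tp_\varphi(\tau-1/\lambda)}+R .
\end{aligned}
\end{equation}
On the same event, every set $\mathcal J$ of at most $400R^2$ indices
satisfies
\begin{equation}\label{eq:top}
\sum_{j\in\mathcal J}(\varphi^\top V_j)^2\le CN\lambda^{38}.
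\end{equation}
\end{theorem}

Apart from the margin $1/\lambda$ and the power of $\lambda$,
\eqref{eq:count} is the relative deviation bound for $T$ independent
vectors~\cite{Vapnik}.

We also need to compare tails with Cram\'er transforms. Inequalities of
the following type are due to Brazitikos and Chasapis~\cite{BC}.

\begin{lemma}\label{lem:cramer}
Let $Y$ have a log-concave density, and let
$\Prob\{Y\ge\tau_*\}=e^{-J_*}$ with $J_*>1$. Then there is $s\ge0$ with
\[
s\tau_*-\ln\E e^{sY}\ge J_*-1-\ln J_* .
\]
\end{lemma}
\begin{proof}
The function $J(\tau)=-\ln\Prob\{Y\ge\tau\}$ is convex and nondecreasing.
Hence $J(\tau)\ge J_*+s_0(\tau-\tau_*)$ for some $s_0\ge0$. Since
$e^{-J(Y)}$ is uniform on $[0,1]$, we have
$\E e^{\kappa J(Y)}=1/(1-\kappa)$ for $0<\kappa<1$. Therefore
$\E e^{\kappa s_0(Y-\tau_*)}\le e^{-\kappa J_*}/(1-\kappa)$. Take
$\kappa=1-1/J_*$ and $s=\kappa s_0$.
\end{proof}

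\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $E_-\ge0$, since otherwise $\cK$ is empty. Put
$n_0=\lceil\lambda^2\rceil$ and $N=L+1+n_0$, so that
$2N\le L\lambda^3\le T$. Work on the event of Theorem~\ref{thm:count},
intersected with $\{\max_i|v_i^d|\le T\}$. It has probability at least
$1-2/T$.

Let $f=(\eta,\phi)\ne0$ be a linear functional on trajectories. Expanding
the state over $n_0$ steps gives
\[
f^\top Z_{j+n_0}=\varphi^\top V_j+\eta^\top F^{n_0}\bar x_j ,
\]
where $\varphi$ consists of the vectors $(F^kB)^\top\eta$, $k<n_0$, and of
$\phi$. Controllability of $(F,B)$ gives $|f|\le C|\varphi|$. Normalize
$f$ so that $|\varphi|=1$.

Since $\|F^{n_0}\|\le Ce^{-c\lambda^2}$ and $|\bar x_j|\le CT$, the last
term above has modulus at most $1/\lambda$. In the same way,
$Y:=f^\top Z_\infty$ is a copy of $\varphi^\top V_0$ plus a remainder. By
Chebyshev's inequality, the modulus of this remainder exceeds $1/\lambda$
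with probability at most $T^{-2}$.

The variable $Y$ is centered and log-concave, with variance at least $c$.
Choose $\tau_*$ such that
\[
\Prob\{Y\ge\tau_*\}=2R^2/T=:e^{-J_*}.
\]
Then $E_-+2\ln\lambda\le J_*\le\lambda$. Moreover,
$Tp_\varphi(\tau_*-1/\lambda)>R^2$, so~\eqref{eq:count} gives
$n_\varphi(\tau_*-2/\lambda)>0$. Since $\Prob\{Y\ge0\}\ge1/e$ and the
density of $Y$ is at most $C$, we also have $\tau_*\ge c$. Consequently,
\[
\max_jf^\top Z_j\ge\tau_*-3/\lambda\ge\vartheta\tau_* .
\]
If $f^\top\zeta\ge\tau_*$, then Lemma~\ref{lem:cramer} yields
$\cI(\zeta)\ge J_*-1-\ln J_*>E_-$. Hence $f^\top\zeta\le\vartheta\tau_*$
on $\cK$. No functional separates a point of $\cK$ from $\cH$, which
proves the inclusion.
\end{proof}

\subsection{Necessity}\label{ssec:nec}
A union bound over the columns, as in~\cite{DFM}, would give the threshold
$\ln T$. The sharper value $\ln(T/L)$ arises because a trajectory of low
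energy must use nearly $L$ columns.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The window $Z_\infty$ is distributed as $Z_j$ plus an independent centered
vector. Jensen's inequality therefore shows that, for each fixed $f$,
\[
\Xi_f:=\sum_je^{f^\top Z_j-\Lambda_\infty(f)}
\quad\text{satisfies}\quad\E\,\Xi_f\le T .
\]
If $\zeta=\sum_jg_jZ_j$ with $g\in\Delta^{T-L}$, concavity of the
logarithm gives
\begin{equation}\label{eq:gibbs}
\begin{aligned}
\ln\Xi_f&\ge f^\top\zeta-\Lambda_\infty(f)-\textstyle\sum_jg_j\ln g_j\\
&\ge f^\top\zeta-\Lambda_\infty(f)-\ln|g|^2 .
\end{aligned}
\end{equation}

Suppose first that $|v_{[0,L]}|^2\le\lambda^5$ on $\cC$. Let $H$ be the
Hankel matrix of depth $L+1$ of the first excitation channel. Up to the
order of its columns, it is a submatrix of a partial random circulant
matrix. By~\cite[Thm.~4.1]{KMR}, if $L\ge Cs\lambda^4$, then with
probability at least $1-1/T$,
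\[
c\sqrt L\,|h|\le|Hh|\le C\sqrt L\,|h|
\quad\text{for all $s$-sparse }h .
\]
Take $s=\lfloor L/\lambda^5\rfloor$ and assume $s\ge1$. Split $g$ into
blocks of $s$ entries in decreasing order. The norms of all blocks after
the first sum to at most $s^{-1/2}$. Hence
$|g|\le C(|Hg|/\sqrt L+s^{-1/2})$, and $\zeta\in\cC$ implies
\[
|g|^2\le C\lambda^5/L .
\]
This bound is trivial when $s=0$.

By the minimax theorem, there is a deterministic $f$ with
$f^\top\zeta-\Lambda_\infty(f)\ge E_+-1$ on $\cC$. On the event above, if
$\cH$ meets $\cC$, then~\eqref{eq:gibbs} gives $\Xi_f\ge cT\lambda^2$. By
Markov's inequality, $\cH$ meets $\cC$ with probability at most
$C\lambda^{-2}+1/T\le1/\lambda$.

It remains to treat a single point with $|v_{[0,L]}|^2>\lambda^5$. The
excitation is sub-Gaussian, so $I(v)\ge c|v|^2$ and
$\cI(\zeta)>3\lambda$. Choose $f$ with
$f^\top\zeta-\Lambda_\infty(f)\ge3\lambda$. Then $\zeta\in\cH$ forces
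$\Xi_f\ge T^3$, which has probability at most $T^{-2}$.
\end{proof}

\subsection{Optimal Values and the Scaled Simplex}\label{ssec:ocp}
Let $\cC(x)$ be the closed convex set of trajectories that start at $x$
and satisfy the stage and terminal constraints of a model-based problem.
Let the objective $J$ be convex and continuous, with
$J(\zeta)\ge c_J|v_{[0,L]}|^2$ for some $c_J>0$. Positive definite
quadratic costs on the stages $0,\dots,L$ have this property. For a set
$\mathcal S$, put
\[
V_{\mathcal S}(x):=\inf\{J(\zeta)\mid\zeta\in\cC(x)\cap\mathcal S\}.
\]
With exact data, $V_{\cH}$ is the optimal value of the
simplex-constrained problem.

\begin{corollary}\label{cor:ocp}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least
$1-2/T$, $V_{\cH}(x)\le V_{\cK}(x)$ for all $x$. For each fixed $x$, with
probability at least $1-1/\lambda$,
\[
V_{\cH}(x)\ge\min\{V_{\{\cI\le E_+\}}(x),\ c_J\lambda^5\}.
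\]
\end{corollary}
\begin{proof}
The first claim follows from part~(i). For $\bar J$ below the stated
minimum, part~(ii) applies to $\{\zeta\in\cC(x)\mid J(\zeta)\le\bar J\}$.
Thus $\Prob\{V_{\cH}(x)\le\bar J\}\le1/\lambda$. Let $\bar J$ increase to
the minimum.
\end{proof}

\begin{remark}\label{rem:rich}
This gives an a priori richness condition. Suppose that the model-based
optimal trajectories on an operating region satisfy
$\cI((1+\epsilon)\zeta)\le E_0$ for some $\epsilon>0$. If
$\vartheta\ge1/(1+\epsilon)$ and
\[
T\ge e^{E_0}L\ln^{40}T,
\]
then all of them lie in $\cH$ with probability at least $1-2/T$. With
exact data, the simplex then costs neither feasibility nor optimality on
that region. With noisy data, the same trajectories are predicted within
the set $\mathcal E$, by~\eqref{eq:noise}.
\end{remark}

For the scaled simplex, define the least mass
\[
\rho(\zeta):=\inf\Big\{\mathbf 1^\top g\ \Big|\ g\ge0,\
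\sum_jg_jZ_j=\zeta\Big\}.
\]
A coefficient of mass $\rho$ gives state errors in $\rho\mathcal E$.

\begin{corollary}\label{cor:scale}
Let the excitation be Gaussian and $E_->0$. With probability at least
$1-2/T$,
\[
\rho(\zeta)\le\vartheta^{-1}\sqrt{\cI(\zeta)/E_-}
\quad\text{for all }\zeta .
\]
For each fixed $\zeta$, $\rho(\zeta)\ge\sqrt{\cI(\zeta)/E_+}$ with
probability at least $1-1/\lambda-2/T$.
\end{corollary}
\begin{proof}
On the event in part~(i), $0\in\cH$ and $\rho$ is the gauge of $\cH$. By
\eqref{eq:gausscost}, $\cI$ is quadratic. Apply part~(i), and for
$\zeta\ne0$ apply part~(ii) to the point $\zeta\sqrt{E_+/\cI(\zeta)}$.
\end{proof}

The two bounds agree to leading order whenever $T/L$ exceeds every power
of $\ln T$. The upper bound is, in particular, the $\ell_1$-quotient
property for Gaussian Hankel matrices. For independent Gaussian entries,
see~\cite{Wojtaszczyk}.

\subsection{Shifted Plans and Tail Coverage}\label{ssec:tail}
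To keep a shifted plan representable, \cite{WangAngeli} requires
\emph{tail coverage}: the last length-$L$ window of $(u^d,\hat x^d)$ must
be a convex combination of the earlier ones. Data are collected until this
test is passed. The test needs exponentially many samples, whereas the set
$\cK$ is closed under the usual shift at every data length.

\begin{proposition}\label{prop:tail}
Let Assumption~\ref{as:exc} hold.
\begin{enumerate}
\item[(i)] If $\zeta\in\cK$, then
$(Fx_0+Bv_0,v_1,\dots,v_L,0)\in\cK$.
\item[(ii)] Let $\xi'$ be an independent copy of $\xi$, and let
$\varrho:=\inf_{s\ge0}\E e^{s\xi(\xi'-\xi)}$. Then $\varrho<1$. Whatever
the noise, tail coverage holds at some length $T'\le T$ with probability
at most $T^2\varrho^{mL/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The identity
$\Lambda_x(\eta)=\Lambda(B^\top\eta)+\Lambda_x(F^\top\eta)$ gives
$S(Fx+Bv)\le S(x)+I(v)$. Since $I(0)=0$, the shift is a linear map that
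does not increase $\cI$.

(ii) The variable $\xi(\xi'-\xi)$ has negative mean and a finite
exponential moment near zero, so $\varrho<1$. Apply the map
$(u,\hat x)\mapsto u-K\hat x$ to the coverage identity, and take the inner
product with the last excitation window. For some lag $h\ge1$,
\[
\sum_{i=T'-L}^{T'-1}(v_i^d)^\top(v^d_{i-h}-v^d_i)\ge0 .
\]
Split this sum by the parity of $\lfloor i/h\rfloor$. The terms in each
part are independent. The Chernoff and Cauchy--Schwarz inequalities
therefore bound the probability by $\varrho^{mL/2}$. Sum over $T'$ and
$h$.
\end{proof}

\section{Half-space Counts for Hankel Matrices}\label{sec:count}
We now prove Theorem~\ref{thm:count}; log-concavity is not needed for
this. We split a filter into spectral levels, replace the level outputs by
independent vectors, and add those vectors one at a time. The last
subsection extends the result to other coefficient constraints.

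Indices are taken modulo $T$. Write $v=v^d_{[0,T-1]}\in\R^{mT}$, and
define $\Phi:\R^{mT}\to\R^T$ by
$(\Phi v)_j=\varphi^\top v^d_{[j,j+N-1]}$. This adds $N-1$ windows that
wrap around, and we remove them at the end. Set
\[
\alpha:=\lambda^{-16},\qquad\delta:=\lambda^{-3}.
\]

\subsection{Spectral Levels}
Divide $[0,\pi]$ into $N$ equal intervals. A \emph{cell} is one of these
intervals together with its reflection. A \emph{cell projector} is the
orthogonal projector of $\R^{mT}$ that keeps, in every channel, the
discrete Fourier frequencies in a given union of cells. A cell contains at
most $3T/N$ frequencies. Hence a projector with at most $\alpha N$ cells
has diagonal entries at most $3\alpha$.

Let $r\ge0$ be the largest integer with $2^r-1\le\alpha N$. Put
$b_k:=2^k\lambda^3$ for $k\le r$, and $b_{r+1}:=N\lambda^3$.

\begin{lemma}\label{lem:levels}
To each unit vector $\varphi$ one can assign a \emph{chain}
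$(P_k,\Phi_k)_{k=1}^{r+1}$ with the following properties.
\begin{enumerate}
\item[(a)] The $P_k$ are cell projectors with sum $\mathrm{Id}$, and
$P_1+\dots+P_r$ has at most $\alpha N$ cells.
\item[(b)] The maps $\Phi_k=\Phi_kP_k$ commute with the cyclic shift, and
$\|\Phi-\sum_k\Phi_k\|\le T^{-2}$.
\item[(c)] The rows and columns of $\Phi_k$ have norm at most $2$, and
$\|\Phi_k\|\le a_k:=C(N2^{-k})^{1/2}$, where $a_k\ge1$.
\item[(d)] The chains have at most $\exp(Cb_k/\lambda)$ distinct initial
segments of length $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat\varphi(\omega)=\sum_{l<N}\varphi_le^{\mathrm il\omega}$, and let
$s_1\ge\dots\ge s_N$ be the suprema of $|\hat\varphi|$ over the cells. On
an interval, a function is at most its average plus its total variation.
Parseval's identity therefore gives
\[
\sum_is_i^2\le\frac N\pi\int_0^\pi|\hat\varphi|^2
+2\int_0^\pi|\hat\varphi||\hat\varphi'|\le8N .
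\]
For $k\le r$, let $P_k$ keep the cells of ranks $2^{k-1},\dots,2^k-1$. Let
$P_{r+1}$ keep the remaining cells. Then $\|\Phi P_k\|^2\le16N2^{-k}$ for
all $k$. The rows and columns of $\Phi P_k$ have norm at most $1$.

The $l$th derivative of $\hat\varphi$ is at most $N^{l+1/2}$. On an
interval of length $\pi/N$, a Taylor polynomial of degree $C\lambda$
therefore approximates $\hat\varphi$ within $T^{-3}$. Discretize its
coefficients. It follows that the restrictions of all unit filters to one
cell contain a $T^{-2}$-net, in the supremum norm, with at most
$e^{C\lambda^2}$ elements. Obtain $\Phi_k$ from $\Phi P_k$ by substituting
a net element on each cell. This proves (a)--(c).

A segment of length $k\le r$ is specified by fewer than $2^k$ cells and
their net elements. A full chain is specified by $N$ of them. This
proves~(d).
\end{proof}

Since $2^{r+1}>\alpha N$, we have
\begin{equation}\label{eq:ab}
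a_k^2b_k\le CN\lambda^{19},\qquad r+1\le2\lambda .
\end{equation}
Part~(d) gives the following \emph{chain union bound}. Suppose that at
most $T^3$ events, each failing with probability at most $e^{-b_k}$, are
attached to every segment of length $k$. Then all of these events, for all
$k$, hold together with probability at least $1-T^{-3}$. It is essential
that an event at level $k$ does not depend on the later levels.

\subsection{A Martingale Estimate}
The next lemma bounds the number of large coordinates of a vector
martingale. We write $[e_j]$ for the quadratic variation of $e_j$.

\begin{lemma}\label{lem:mart}
Let $e(t)=\int_0^tM_s\,d\beta_s$, $t\le1$, have at most $mT$ coordinates,
where $\beta$ is a standard Brownian motion and $M$ is predictable with
$\|M_s\|\le a$. Let $a,b\ge1$ and $0<\theta\le1$. With probability at
least $1-e^{-b}$, for all $t\le1$,
\[
\#\Big\{j\ \Big|\ |e_j(t)|>2\theta,\ [e_j]_1\le\frac{\theta^2}{8\lambda}
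\Big\}\le\frac{Ca^2b}{\theta^2}.
\]
\end{lemma}
\begin{proof}
Put $\varsigma=\theta^2/(8\lambda)$. Stop each coordinate when its
quadratic variation first exceeds $\varsigma$. This does not change the
coordinates being counted, and it preserves $\|M_s\|\le a$. Define
\begin{align*}
\psi(x,s)&:=\E\,(|x+\sqrt s\,\gamma|-\theta)_+^2,\\
\Psi_t&:=\textstyle\sum_j\psi\big(e_j(t),2\varsigma-[e_j]_t\big).
\end{align*}
Since $\partial_s\psi=\frac12\partial_x^2\psi$, the process $\Psi$ is a
local martingale. Also $\Psi_0\le CmTe^{-2\lambda}\le1$. The inequality
$(\partial_x\psi)^2\le4\psi$ gives $d[\Psi]\le4a^2\Psi\,dt$.

By It\^o's formula and concavity, $\sqrt{1+\Psi_t}$ is at most $\sqrt2$
plus a martingale that starts at zero and has quadratic variation at most
$a^2$. Hence $\sup_t\Psi_t\le Ca^2b$ with probability at least
$1-e^{-b}$. By Jensen's inequality, each counted coordinate contributes at
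least $\theta^2$ to $\Psi_t$.
\end{proof}

\subsection{Decoupling the Levels}
\begin{proposition}\label{prop:dec}
On an extension of the probability space, one can assign to every chain
independent centered vectors $y^1,\dots,y^{r+1}\in\R^T$ such that:
\begin{enumerate}
\item[(a)] $y^k$ depends on the chain only through its first $k$ levels;
\item[(b)] $y^k$ is distributed as a $Ca_k$-Lipschitz image of a standard
Gaussian vector, and its coordinates are identically distributed and
$C$-sub-Gaussian;
\item[(c)] with probability at least $1-T^{-2}$, for every unit
$\varphi$, the vector $y=\sum_ky^k$ of its chain satisfies
\begin{equation}\label{eq:dec}
\#\{j\mid|(\Phi v)_j-y_j|>C\lambda^{-2}\}\le N\lambda^{34}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We embed $v$ in a Brownian motion, construct the vectors $y^k$, and then
bound the errors.

\textbf{(i) Embedding.}
Let $\beta,\beta^\circ$ be independent standard Brownian motions in
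$\R^{mT}$, with $v=\chi(\beta_1)$ entrywise. Put
$\Gamma(t,x)=\E\chi'(x+\sqrt{1-t}\,\gamma)$. This function is positive,
bounded, and Lipschitz in $x$, uniformly in $t$. It\^o's formula gives
\[
v=\int_0^1G_t\,d\beta_t,\qquad
G_t:=\operatorname{diag}\big(\Gamma(t,\beta_{t,i})\big)_i .
\]
Let $\sigma_t^2=\E\Gamma(t,\beta_{t,1})^2$. Then
$0<\E\chi'(\gamma)\le\sigma_t\le C$. The diagonal matrix
$D_t:=G_t^2-\sigma_t^2\,\mathrm{Id}$ has independent, centered, bounded
entries. Let $\eta_t$ be the maximum of $\|PD_tP\|$ over the projectors
$P$ with at most $\alpha N$ cells.

We use the following estimate of Rudelson and Vershynin~\cite{RV}. If
$\varepsilon$ is a vector of $T$ independent random signs, and $Q$ ranges
over the projectors onto at most $s$ discrete Fourier modes, then
\[
\E\max_Q\|Q\operatorname{diag}(\varepsilon)Q\|
\le C\sqrt{s/T}\,\lambda^2 .
\]
Apply this in each channel with $s\le3\alpha T$. Symmetrization,
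contraction, and Kahane's inequality~\cite{LT} give
$\|\eta_t\|_{L^p}\le C\sqrt{p\alpha}\,\lambda^2$. Minkowski's and Markov's
inequalities, with $p=3\lambda$, now show that
\begin{equation}\label{eq:eta}
\int_0^1\eta_t^2\,dt\le\alpha\lambda^6=\lambda^{-10}
\end{equation}
with probability at least $1-T^{-3}$. This event does not depend on the
chain.

\textbf{(ii) Construction.}
Fix a chain and omit the index $t$. For $k\le r$, let
$P_{\le k}=P_1+\dots+P_k$, and let $\Pi_k$ be the orthogonal projector
onto the range of $GP_{\le k}$. Set $\Pi_0=0$. For every vector $x$,
\begin{equation}\label{eq:pi}
|\Pi_kx|\le C|P_{\le k}Gx|+C\eta|x| .
\end{equation}
Indeed, if $\eta\le\sigma^2/2$, then $|Gz|\ge c|z|$ on the range of
$P_{\le k}$, and $|\Pi_kx|$ is the supremum of $x^\top Gz/|Gz|$ over that
range. If $\eta>\sigma^2/2$, the bound is trivial.

Define
\[
O_k:=P_kG(\Pi_k-\Pi_{k-1})=P_kG-P_kG\Pi_{k-1}.
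\]
Since $G$ is invertible, $O_k$ maps onto the range of $P_k$. Let
$U_k:=(O_kO_k^\top)^{-1/2}O_k$, with the inverse taken on that range.
Because $P_{\le k-1}G^2P_k=P_{\le k-1}DP_k$, inequality~\eqref{eq:pi}
gives $\|P_kG\Pi_{k-1}\|\le C\eta$. It follows that
$\|O_kO_k^\top-\sigma^2P_k\|\le C\eta$, and hence
\begin{equation}\label{eq:polar}
\|P_kG-\sigma U_k\|\le C\min\{\eta,1\}.
\end{equation}

Write $\Pi=\Pi_r$ and $P=P_{\le r}$, and set
\[
W^k:=\int U_k\,d\beta,\qquad
\beta':=\int(\mathrm{Id}-\Pi)\,d\beta+\int\Pi\,d\beta^\circ .
\]
We have $U_kU_k^\top=P_k$, $U_kU_l^\top=0$ for $k\ne l$, and
$U_k(\mathrm{Id}-\Pi)=0$. By L\'evy's characterization,
$W^1,\dots,W^r,\beta'$ are independent standard Brownian motions, in the
ranges of $P_1,\dots,P_r$ and in $\R^{mT}$, respectively. Define
\begin{align*}
y^k&:=\Phi_k\int_0^1\sigma_t\,dW^k_t\quad(k\le r),\\
y^{r+1}&:=\Phi_{r+1}\chi(\beta'_1).
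\end{align*}
These vectors are independent and satisfy (a) and (b).

\textbf{(iii) Levels $k\le r$.}
The error at level $k$ is
\[
\Phi_kv-y^k=\int_0^1\Phi_k(P_kG-\sigma U_k)\,d\beta .
\]
By~\eqref{eq:polar}, the integrand has norm at most $Ca_k$. On the
event~\eqref{eq:eta}, every coordinate has quadratic variation at most
$C\lambda^{-10}\le\delta^2/(8\lambda)$. Apply Lemma~\ref{lem:mart} with
$\theta=\delta$ and $b=b_k$. By~\eqref{eq:ab}, at most $CN\lambda^{25}$
coordinates of the error exceed $2\delta$ in modulus.

\textbf{(iv) Last level.}
Define $G'$ from $\beta'$ in the way that $G$ is defined from $\beta$.
Then $\Phi_{r+1}v-y^{r+1}=e'+e''$, where
\begin{align*}
e'&:=\int_0^1\Phi_{r+1}G\Pi\,d(\beta-\beta^\circ),\\
e''&:=\int_0^1\Phi_{r+1}(G-G')\,d\beta' .
\end{align*}
Both integrands have norm at most $Ca_{r+1}$. Let $f_j$ be the $j$th row
of $\Phi_{r+1}$, written as a column. In this step we work
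on~\eqref{eq:eta} and exclude events of probability $e^{-b_{r+1}}$.

Consider $e'$ first. Since $Pf_j=0$, inequality~\eqref{eq:pi} gives
\[
|\Pi Gf_j|\le C|PDf_j|+C\eta .
\]
We have $\|P\operatorname{diag}(f_j)\|_F^2\le12\alpha$. Thus, as a
function of $\beta_t$, the variable $|PD_tf_j|$ has mean and Lipschitz
constant at most $C\sqrt\alpha$. Define $X_t\ge0$ by
\[
X_t^2:=\sum_j\big(|PD_tf_j|-\lambda^{-7}\big)_+^2 .
\]
As $\lambda^{-7}=\lambda\sqrt\alpha$, Gaussian concentration gives
$\E X_t^2\le1$. Also, $X_t$ is $Ca_{r+1}$-Lipschitz in $\beta_t$, because
\[
\|P(D-\tilde D)\Phi_{r+1}^\top\|_F\le a_{r+1}\|D-\tilde D\|_F .
\]
Use~\eqref{eq:gc} with $p=b_{r+1}$, followed by Minkowski's and Markov's
inequalities. This gives $\int_0^1X_t^2\,dt\le CN\lambda^{19}$. Hence all
but $CN\lambda^{33}$ indices satisfy
$\int_0^1|PD_tf_j|^2dt\le4\lambda^{-14}$. For those indices,
$[e'_j]_1\le C\lambda^{-10}$.

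Next consider $e''$. By~\eqref{eq:pi}, the rows of $\Pi$ have norm at most
$C\sqrt\alpha+C\eta$. So every coordinate of
$\beta-\beta'=\int\Pi\,d(\beta-\beta^\circ)$ has quadratic variation at
most $C\lambda^{-10}$. Apply Lemma~\ref{lem:mart} with
$\theta=\lambda^{-4}$. At each time $t$, the set $\mathcal B_t$ of
coordinates with $|\beta_{t,i}-\beta'_{t,i}|>2\lambda^{-4}$ has at most
$CN\lambda^{11}$ elements. Since $\Gamma$ is bounded and Lipschitz,
\[
[e''_j]_1\le C\lambda^{-8}
+C\int_0^1\sum_{i\in\mathcal B_t}f_{j,i}^2\,dt .
\]
The columns of $\Phi_{r+1}$ have norm at most $2$, so the last terms sum
over $j$ to at most $CN\lambda^{11}$. Hence $[e''_j]_1\le C\lambda^{-8}$
for all but $CN\lambda^{19}$ indices.

Both bounds on the quadratic variation are below $\delta^2/(8\lambda)$.
Lemma~\ref{lem:mart}, with $\theta=\delta$, now shows that
$|e'_j|+|e''_j|\le4\delta$ outside a set of at most $CN\lambda^{33}$
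indices.

\textbf{(v) Union bound.}
Intersect the events in (iii) and (iv), using the chain union bound, with
\eqref{eq:eta} and $\{|v|\le T\}$. The intersection has probability at
least $1-T^{-2}$. On it, Lemma~\ref{lem:levels}(b) contributes an error of
at most $1/T$. Summing over at most $2\lambda$ levels
proves~\eqref{eq:dec}.
\end{proof}

\subsection{Adding the Levels}
For measures $\mu,\nu$ of mass $T$ on $\R$, write
$\mu\approx_{\epsilon,d}\nu$ if
\[
\sqrt{\mu[\tau,\infty)}\le\sqrt{\nu[\tau-\epsilon,\infty)}+d
\quad\text{for all }\tau,
\]
and the same holds with $\mu$ and $\nu$ exchanged. The parameters add when
two such relations are composed. The relation is also preserved when both
measures are convolved with a probability measure $\pi$, by the triangle
inequality in $L^2(\pi)$. This second property lets us treat a level
without knowing the later ones. Let $\mu_z$ be the counting measure of the
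entries of $z\in\R^T$.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Fix a segment of length $k$. Put $z=y^1+\dots+y^{k-1}$, and let $\nu_k$ be
the law of a coordinate of $y^k$. We claim that, simultaneously for all
segments and with probability at least $1-T^{-3}$,
\begin{equation}\label{eq:step}
\mu_{z+y^k}\approx_{2\delta,\,d}\mu_z*\nu_k,\qquad
d=C(N\lambda^{25})^{1/2}.
\end{equation}

Let $h_\tau$ equal $0$ below $\tau$, equal $1$ above $\tau+\delta$, and be
linear in between. Conditionally on $z$, the variable
\[
X=\Big(\sum_jh_\tau(z_j+y^k_j)^2\Big)^{1/2}
\]
is a $Ca_k/\delta$-Lipschitz function of a Gaussian vector. Its
conditional second moment is $\int h_\tau^2\,d(\mu_z*\nu_k)$. By
\eqref{eq:gc} and~\eqref{eq:ab}, $X$ is within $d$ of the square root of
this integral, except with probability $e^{-b_k}$.

Apply the chain union bound to these events for
$\tau\in\delta\mathbb Z\cap[-2T^2,2T^2]$, and to the events
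$\{\max_j|y^k_j|\le T\}$. If $|\tau'|\le2T^2-1$, some grid point $\tau$
satisfies
\[
\mathbf 1_{[\tau',\infty)}\le h_\tau^2\le
\mathbf 1_{[\tau'-2\delta,\infty)},
\]
which gives the required inequalities at $\tau'$. The remaining thresholds
are trivial, because both measures have mass at most $1$ outside
$[-T^2,T^2]$. This proves~\eqref{eq:step}.

Convolve~\eqref{eq:step} with $\nu_{k+1}*\dots*\nu_{r+1}$ and compose over
$k$. With $\nu=\nu_1*\dots*\nu_{r+1}$, which is the law of each $y_j$, we
obtain
\begin{equation}\label{eq:r1}
\mu_y\approx_{4\lambda^{-2},\,2\lambda d}T\nu .
\end{equation}
On the event~\eqref{eq:dec},
\begin{equation}\label{eq:r2}
\mu_{\Phi v}\approx_{C\lambda^{-2},\,(N\lambda^{34})^{1/2}}\mu_y .
\end{equation}
Finally, fix $\varphi$ and let $\pi_\varphi$ be the law of
$\varphi^\top V_0$. Take expectations of the counts compared by
\eqref{eq:dec}. The failure event contributes at most $1/T$, so we get the
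deterministic relation
\begin{equation}\label{eq:r3}
T\nu\approx_{C\lambda^{-2},\,(N\lambda^{34}+1)^{1/2}}T\pi_\varphi .
\end{equation}
Compose~\eqref{eq:r1}--\eqref{eq:r3}, and remove the wrapped windows at a
further cost of $\sqrt N$. The total margin is at most $1/\lambda$, and
the total error is at most $R$. This proves~\eqref{eq:count}.

For~\eqref{eq:top}, let $\|z\|_*$ be the largest Euclidean norm of at most
$400R^2$ entries of $z$. The variable $\|\Phi_kv\|_*$ is $Ca_k$-Lipschitz
in $\beta_1$. Its mean is at most $CR\sqrt\lambda$, since the entries of
$\Phi_kv$ are sub-Gaussian. The chain union bound gives
$\|\Phi_kv\|_*\le CR\sqrt\lambda$ for all segments. Summing over the
levels gives $\|\Phi v\|_*\le CR\lambda^{3/2}$, which is~\eqref{eq:top}.
All failure probabilities add up to less than $1/T$.
\end{proof}

\subsection{Other Coefficient Constraints}
Theorem~\ref{thm:count} applies to any constraint that treats the columns
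symmetrically, such as a bound on $\|g\|_p$ or a simplex with capped
weights. For related estimates with independent columns,
see~\cite{Bartl}. Let $N\le T/2$ and $M=T-N+1$. Define the quantile vector
$q^\varphi\in\R^M$ by $p_\varphi(q^\varphi_k)=k/(M+1)$.

\begin{corollary}\label{cor:sym}
On the event of Theorem~\ref{thm:count}, for every unit $\varphi$ and
every nonempty compact permutation-invariant set $\mathcal G\subset\R^M$,
\begin{multline*}
\Big|\max_{g\in\mathcal G}\varphi^\top H_N(v^d)g
-\max_{g\in\mathcal G}g^\top q^\varphi\Big|\\
\le\max_{g\in\mathcal G}
\Big(\frac{\|g\|_1}\lambda+\sqrt{N\lambda^{39}}\,|g|\Big).
\end{multline*}
\end{corollary}
\begin{proof}
Let $y^*_1\ge\dots\ge y^*_M$ be the sorted values of $\varphi^\top V_j$,
and let $q=p_\varphi^{-1}$. By log-concavity, the density of
$\varphi^\top V_0$ at $q(p)$ is at least $c\min\{p,1-p\}$~\cite{Bobkov}.
Hence $|q(p)-q(p')|\le C|\ln(p/p')|$ for $p,p'\le0.7$.

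For $400R^2\le k\le(M+1)/2$, put $p_\pm=(\sqrt k\pm2R)^2/T$. Then
\eqref{eq:count} gives
$q(p_+)-1/\lambda\le y^*_k\le q(p_-)+1/\lambda$, and so
\[
|y^*_k-q^\varphi_k|\le1/\lambda+CR/\sqrt k .
\]
For $k<400R^2$, use~\eqref{eq:top} and $|q_k^\varphi|\le C\sqrt\lambda$.
The lower half of the indices is handled by passing to $-\varphi$. Thus
$y^*-q^\varphi$ is the sum of a vector with entries of modulus at most
$1/\lambda$ and a vector of norm at most $\sqrt{N\lambda^{39}}$. By
permutation invariance, the first maximum in the statement equals
$\max_{g\in\mathcal G}g^\top y^*$.
\end{proof}

For Gaussian excitation, $q^\varphi$ does not depend on $\varphi$. The
image of a convex set $\mathcal G$ is then close to a Euclidean ball
whenever the error is small compared with the main term. This is the case
for every $\ell_p$ ball with $p\ge2$ when $T/(N\lambda^{39})\to\infty$.

\section{Input--Output Data}\label{sec:io}
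Consider a stable minimal plant with any number of inputs and outputs.
Suppose that only its output is measured, with noise in a compact convex
set $\mathcal W_y$. Apply~\eqref{eq:exp} with $K=0$, and let $L+1\ge n$.
By observability, the map from $\zeta$ to its input--output window is
linear and injective. Theorem~\ref{thm:main} therefore holds for the hull
of the noise-free input--output windows, with the same cost $\cI$. In
place of~\eqref{eq:noise}, every predicted output has its error in
$\mathcal W_y$.

\section{Example}\label{sec:ex}
Take the scalar plant $x_{i+1}=1.1x_i+0.5u_i$ used in~\cite{WangAngeli},
with the deadbeat gain $K=-2.2$ and Gaussian excitation of variance
$\sigma^2$. Formula~\eqref{eq:gausscost} becomes
\[
\cI(\zeta)=\frac1{2\sigma^2}
\Big(4x_0^2+\sum_{\ell=0}^L(u_\ell+2.2x_\ell)^2\Big).
\]

Starting from $x_0=-1$, the inputs $2,\ 0.22,\ 0,\dots$ reach the origin
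within the limits $|u|,|x|\le2$. This trajectory has cost $2.02/\sigma^2$
for every $L$. It is represented as soon as $T/L$ exceeds a fixed power of
$\ln T$.

Holding the state at $x=1$ requires $u=-0.2$ and costs
$2(L+2)/\sigma^2$. The unit simplex then needs a data length exponential
in $L$. By Corollary~\ref{cor:scale}, when $T/L$ exceeds every power of
$\ln T$, the required mass is
\[
(1+o(1))\,\frac1\sigma\sqrt{\frac{2(L+2)}{\ln(T/L)}} .
\]

Finally, $\varrho=2^{-1/2}$ for Gaussian excitation. Tail coverage occurs
by time $T$ with probability at most $T^22^{-L/4}$, whichever task is
intended.

\section{Conclusion}\label{sec:con}
For smooth log-concave excitation, the convex hull of the windows of one
trajectory is governed by the information budget~\eqref{eq:informal}. As
in the fundamental lemma, overlap between the windows costs little: for
half-space counts, it costs only logarithmic factors and a vanishing
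margin.

Three questions remain open. The first is the true power of $\ln T$. The
second is the extension to discrete excitation, for which the embedding
used here is not Lipschitz. The third is how to use the shift invariance
of $\cK$ in a recursively feasible scheme for noisy data whose tightening
does not grow with the horizon.

\begin{thebibliography}{99}
\bibitem{DeePC} J. Coulson, J. Lygeros, and F. D\"orfler, ``Data-enabled
predictive control: In the shallows of the DeePC,'' in \emph{Proc. Eur.
Control Conf.}, 2019.
\bibitem{Berberich} J. Berberich, J. K\"ohler, M. A. M\"uller, and
F. Allg\"ower, ``Data-driven model predictive control with stability and
robustness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, and
B. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control
Lett.}, vol.~54, 2005.
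\bibitem{WangAngeli} C. Wang and D. Angeli, ``Tube-based robust
data-driven predictive control for linear time-invariant systems,''
arXiv:2604.15252, 2026.
\bibitem{Coulson} J. Coulson, H. J. van Waarde, J. Lygeros, and
F. D\"orfler, ``A quantitative notion of persistency of excitation and the
robust fundamental lemma,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{Quant} J. Berberich, A. Iannelli, A. Padoan, J. Coulson,
F. D\"orfler, and F. Allg\"ower, ``A quantitative and constructive proof
of Willems' fundamental lemma and its implications,'' arXiv:2208.00905,
2022.
\bibitem{Shakouri} A. Shakouri, H. J. van Waarde, and M. K. Camlibel,
``Experiment design for set-membership identification: From prior
knowledge to universal inputs,'' arXiv:2607.00844, 2026.
\bibitem{Padoan} A. Padoan, F. D\"orfler, and J. Lygeros, ``Data-driven
representations of conical, convex, and affine behaviors,'' in \emph{Proc.
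IEEE Conf. Decision Control}, 2023.
\bibitem{Dahleh} M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis,
``The sample complexity of worst-case identification of FIR linear
systems,'' \emph{Syst. Control Lett.}, vol.~20, 1993.
\bibitem{DFM} M. E. Dyer, Z. F\"uredi, and C. McDiarmid, ``Volumes spanned
by random points in the hypercube,'' \emph{Random Struct. Algorithms},
vol.~3, 1992.
\bibitem{Guedon} O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson, and
H. Rauhut, ``On the geometry of polytopes generated by heavy-tailed random
vectors,'' \emph{Commun. Contemp. Math.}, vol.~24, 2022.
\bibitem{Hayakawa} S. Hayakawa, T. Lyons, and H. Oberhauser, ``Estimating
the probability that a given vector is in the convex hull of a random
sample,'' \emph{Probab. Theory Relat. Fields}, vol.~185, 2023.
\bibitem{Vapnik} V. N. Vapnik, \emph{Statistical Learning Theory}. Wiley,
1998.
\bibitem{HausslerWelzl} D. Haussler and E. Welzl, ``$\varepsilon$-nets and
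simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.
\bibitem{Yu} B. Yu, ``Rates of convergence for empirical processes of
stationary mixing sequences,'' \emph{Ann. Probab.}, vol.~22, 1994.
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos
processes and the restricted isometry property,'' \emph{Commun. Pure Appl.
Math.}, vol.~67, 2014.
\bibitem{ZiemannTu} I. Ziemann and S. Tu, ``Learning with little mixing,''
in \emph{Adv. Neural Inf. Process. Syst.}, 2022.
\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai, ``The CLT in high
dimensions: Quantitative bounds via martingale embedding,'' \emph{Ann.
Probab.}, vol.~48, 2020.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach
Spaces}. Springer, 1991.
\bibitem{BC} S. Brazitikos and G. Chasapis, ``Sharp estimates for the
Cram\'er transform of log-concave measures and geometric applications,''
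preprint, 2025.
\bibitem{Wojtaszczyk} P. Wojtaszczyk, ``Stability and instance optimality
for Gaussian measurements in compressed sensing,'' \emph{Found. Comput.
Math.}, vol.~10, 2010.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from
Fourier and Gaussian measurements,'' \emph{Commun. Pure Appl. Math.},
vol.~61, 2008.
\bibitem{Bartl} D. Bartl and S. Mendelson, ``Structure preservation via
the Wasserstein distance,'' \emph{J. Funct. Anal.}, 2025.
\bibitem{Bobkov} S. G. Bobkov, ``Isoperimetric and analytic inequalities
for log-concave probability measures,'' \emph{Ann. Probab.}, vol.~27,
1999.
\end{thebibliography}
\end{document}
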